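\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\oneb}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\typ}{\mathcal{T}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ob}{\mathbf{o}}
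\numberwithin{equation}{section}

\begin{document}
\title[]{Classical simulation of lossless Haar random boson sampling with threshold detectors beyond the birthday bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hiding theorems behind the hardness argument for Gaussian boson sampling (GBS) apply to $N=o(\sqrt M)$ photons in $M$ modes. Experiments use many more photons, often with threshold detectors, which do not resolve collisions. We prove that such detectors can make even a noiseless experiment classically easy, on average over a Haar random interferometer. If the mean photon number satisfies $\bar N^2\ge C M\log(M/\varepsilon)$, then the click pattern can be sampled to expected total variation error $\varepsilon$ with $\operatorname{poly}(M,1/\varepsilon)$ arithmetic operations. This holds for Fock boson sampling with any $\bar N\le M$. For GBS with $K$ equally squeezed inputs, it holds if $K=M$ and the squeezing is bounded, if $K\ge\alpha M$ with $\alpha>2/3$ and the squeezing is below a small constant, or if $\bar N\le K^{2/3}$. For Fock inputs or $K=M$, with $\bar N=\Theta(M)$, we also give a quasipolynomial-time sampler for detectors of any fixed photon-number resolution.
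\end{abstract}

\maketitle

\section{Introduction}

In Gaussian boson sampling \cite{hamilton}, $K$ squeezed vacuum states with squeezing parameter $s$, together with $M-K$ vacuum modes, pass through a linear optical network given by an $M\times M$ Haar random unitary $U$. The mean photon number is $\bar N=K\sinh^2s$. In Fock boson sampling \cite{aa}, the input consists instead of $\bar N\le M$ single photons in distinct modes. A \emph{threshold detector} reports only whether its mode is occupied, so with such detectors the outcome is the set $S\subseteq\{1,\ldots,M\}$ of modes which click. Let $I_K$ be the projection onto the squeezed modes and let $Z_T=(UI_KU^T)_{T,T}$. In Gaussian boson sampling, the probability of $S$ is then a \emph{Torontonian} \cite{qak},
\begin{align}\label{eqn:tor}
P_U(S)=\frac{1}{\cosh^Ks}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\det\big(I-\tanh^2(s)\,Z_T^\dagger Z_T\big)^{-1/2}.
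\end{align}

Below the bosonic birthday bound $\bar N\approx\sqrt M$, collisions are rare \cite{aa,ak}, and threshold detectors are as informative as photon counters. This is the regime of the standard hardness argument. Shou, Gorshkov, Galitski and Miller \cite{sggm}, extending \cite{smg}, proved that a symmetric Gaussian matrix of size $o(\sqrt K)$ can be hidden in $UI_KU^T$ for every $K$; see also \cite{zhao}. Under a finite-precision assumption, they deduced that an approximate classical sampler would estimate Gaussian hafnians in $\mathsf{FBPP}^{\mathsf{NP}}$, a task conjectured to be $\#\mathsf P$-hard.

Large experiments run far above the birthday bound, and the first ones to claim quantum advantage used threshold detectors \cite{zhong20,zhong21}. One would therefore like to know whether the restriction to few photons is only an artifact of hiding. There is evidence that it is. For Fock inputs and $\bar N=\Theta(M)$, very precise estimation of output probabilities is hard on average with photon counters \cite{bouland}, and Go, Jeong and Oh \cite{gjo} obtained the same level of evidence with threshold detectors. The known efficient simulations at these photon numbers \cite{kk,renema,gj,lim,am} exploit physical noise, such as photon loss, and the heuristic samplers of \cite{villalonga,goodman} are aimed at lossy experiments.

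We show that for threshold detectors the restriction is real. Once there are more than logarithmically many collisions, the failure to resolve them is enough to allow polynomial-time sampling, for the inputs listed below.

\subsection{Preliminaries}

A detector of \emph{resolution} $d\ge1$ reports $\min(x,d)$ when it receives $x$ photons, so that $d=1$ is a threshold detector. We write $P_U$ for the joint law of the $M$ readings. The sources and the interferometer are ideal, and the detectors have no other imperfection.

An \emph{$\varepsilon$-sampler} is a classical randomized algorithm which, given $U$ and the input parameters, outputs a sample from a law $\widehat P_U$ with
\begin{align}
\E_{U}\,d_\tv(P_U,\widehat P_U)\le\varepsilon.
\end{align}
Here $U$ is Haar random and $d_\tv$ is the total variation distance (TVD). Its cost is the worst-case number of arithmetic operations, comparisons and biased coin flips. All our results assume $0<\varepsilon\le1/2$ and
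\begin{align}\label{eqn:birthday}
\frac{\bar N^2}{M}\ge C_0\log\frac M\varepsilon
\end{align}
for a large constant $C_0$. The left side has the order of the expected number of collisions. If $\bar N\ge M^{1/2+\gamma}$ for a fixed $\gamma>0$ and $\varepsilon$ is inverse polynomial, then \eqref{eqn:birthday} holds for large $M$.

\subsection{Main results}

\begin{thm}[threshold Gaussian boson sampling]\label{thm:gbs}
Fix $B\ge1$ and $\alpha>2/3$. There are constants $b,C_0,C>0$ with the following property. Suppose that \eqref{eqn:birthday} holds, together with one of
\begin{enumerate}[(a)]
\item $K=M$ and $\bar N\le BM$;
\item $K\ge\alpha M$ and $\bar N\le bM$;
\item $\bar N\le K^{2/3}$.
\end{enumerate}
Then lossless Gaussian boson sampling with threshold detectors has an $\varepsilon$-sampler of cost $(M/\varepsilon)^C$.
\end{thm}

\begin{thm}[threshold Fock boson sampling]\label{thm:fock}
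There are absolute constants $C_0,C$ such that, for all $\bar N\le M$ satisfying \eqref{eqn:birthday}, lossless Fock boson sampling with threshold detectors has an $\varepsilon$-sampler of cost $(M/\varepsilon)^C$.
\end{thm}

\begin{rmk}
\begin{enumerate}[(i)]
\item Let $K$ be any fixed fraction of $M$, and let $\varepsilon$ be inverse polynomial. By case (c), classical simulation begins at $\bar N=O(\sqrt{M\log M})$, just above the range $o(\sqrt M)$ of the hiding theorem \cite[Theorem 1.1]{sggm}.
\item Some condition like \eqref{eqn:birthday} is expected to be necessary. Without it one could take $M$ to be a large polynomial in $\bar N/\varepsilon$. Collisions are then negligible, and one would obtain the samplers excluded by the conjectures of \cite{aa,sggm}. We do not prove a new hardness result.
\item For each typical total photon number, the proofs give a deterministic polynomial-time estimate of each click probability, and the errors summed over all outcomes have expectation at most $\varepsilon$. This is the accuracy which Stockmeyer's algorithm would extract from an approximate sampler. So in these regimes, average-case estimation at the accuracy relevant to sampling is easy, although it is hard at the much finer accuracy of \cite{gjo}.
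\item The results are asymptotic and concern the Haar average. Case (c) is compatible with \eqref{eqn:birthday} only if $K>M^{3/4}$. We do not treat $K\le2M/3$ with $\bar N=\Theta(M)$, which is the regime of \cite{zhong20,zhong21}.
\end{enumerate}
\end{rmk}

With linearly many photons, no fixed improvement of the detectors restores exponential hardness.

\begin{thm}[finite resolution]\label{thm:res}
Fix $B\ge1$ and $d\ge1$. There are constants $C_0,C$ with the following property. Suppose that $M/B\le\bar N\le BM$ and that \eqref{eqn:birthday} holds. Then lossless Fock boson sampling, and lossless Gaussian boson sampling with $K=M$, have $\varepsilon$-samplers of cost $M^{C\log(M/\varepsilon)}$ for detectors of resolution $d$.
\end{thm}

The proofs expand output probabilities by the number of photons whose correlations they involve. Truncation of such expansions goes back to Kalai and Kindler \cite{kk}. We use the representation-theoretic form developed in \cite{mhiri,kolarovszki}. Lim \cite{lim} bounded its terms by purities of reduced states and used clipped rejection sampling, obtaining polynomial-time samplers at any constant loss rate. We use both of these ideas.

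Without loss, two further ingredients are needed. First, we show that unresolved collisions damp the high orders (Proposition~\ref{prop:tail}). This proves Theorem~\ref{thm:res}, but near the birthday bound it only removes orders proportional to the photon number. Second, we expand again inside the clicked modes, conditioning on the singular values of $Z_S$. This is the block which the hiding theorem compares to a Gaussian matrix. It is too large for that theorem, but it is still unitarily invariant, and first moments give enough control of its singular values (Lemma~\ref{lem:condense}). The second expansion converges so quickly that a bounded number of orders gives inverse polynomial error.

\subsection{Outline}
Generic constants $C,c>0$ may depend on $B,\alpha,d$. They do not depend on $b$ or $C_0$, which are fixed last, in that order. For Theorem~\ref{thm:fock} we take $B=1$. We write $A:=M/\varepsilon$. Since \eqref{eqn:birthday} forces $M$ and $\bar N$ to be large, it suffices to achieve error $O(1/A)$.
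\begin{itemize}
\item Section~\ref{sec:orders} introduces correlation orders and a generating function which bounds them.
\item Section~\ref{sec:res} proves the damping estimate and Theorem~\ref{thm:res}, the simplest of the three results.
\item Section~\ref{sec:gbs} proves Theorem~\ref{thm:gbs}(a).
\item Section~\ref{sec:fock} proves Theorem~\ref{thm:fock}.
\item Appendix~\ref{sec:partial} proves Theorem~\ref{thm:gbs}(b) and (c), which need a different bound on the high orders.
\end{itemize}

\section{Correlation orders}\label{sec:orders}

Let $\F_{m,N}$ be the space of $N$ photons in $m\ge2$ modes, with occupation basis $|\xb\rangle$. Its dimension is $D_{m,N}=\binom{m+N-1}{N}$, which we abbreviate to $D_m$. A matrix $Y$ acts on $N$ photons by $\Gamma(Y)=Y^{\otimes N}$. All operator norms are Hilbert--Schmidt norms. For multi-indices with $|\ab|=|\bb|$, set
\[
E_{\ab\bb}:=\frac{(\hat a^\dagger)^{\ab}\hat a^{\bb}}{\sqrt{\ab!\,\bb!}},\qquad\text{so that}\qquad E_{\ab\ab}|\xb\rangle=\prod_i\binom{x_i}{a_i}|\xb\rangle .
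\]
Let $\partial X=\sum_i\hat a_iX\hat a_i^\dagger$, with adjoint $\partial^*X=\sum_i\hat a_i^\dagger X\hat a_i$.

We use the following standard decomposition; see \cite[Lemma 1 and Proposition 1]{mhiri}. Under conjugation by $\U(m)$,
\[
\End(\F_{m,N})=H_0\oplus\cdots\oplus H_N,\qquad \dim H_k=\frac{m+2k-1}{m-1}\,\omega_k^2,\qquad\omega_k:=\binom{m+k-2}{k}.
\]
Here $H_k$ is irreducible with highest weight $(k,0,\ldots,0,-k)$, and is the image under $(\partial^*)^{N-k}$ of the kernel of $\partial$ in $\End(\F_{m,k})$. Thus $H_0\oplus\cdots\oplus H_r$ has basis $\{E_{\ab\bb}:|\ab|=|\bb|=r\}$. The projection $X\mapsto X^{(k)}$ onto $H_k$ commutes with phase shifts, so it preserves diagonal operators, and the diagonal part of $H_k$ has dimension $\omega_k$. We call $k$ the \emph{order}. For Haar random $V\in\U(m)$, Schur orthogonality gives
\begin{align}\label{eqn:schur}
\E_V\big|\Tr[X^{(k)}\Gamma(V)Y\Gamma(V)^\dagger]\big|^2=\frac{\|X^{(k)}\|^2\|Y^{(k)}\|^2}{\dim H_k},
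\end{align}
and terms of different orders are orthogonal.

On $N$-photon operators we have $\partial\partial^*-\partial^*\partial=m+2N$. By induction on $N$, it follows that $\partial^*\partial=(N-k)(m+N+k-1)$ on $H_k$. The matrix entries of $\partial^{N-j}X/(N-j)!$ are the numbers $\Tr(XE_{\ab\bb})$ with $|\ab|=|\bb|=j$. Therefore
\begin{align}\label{eqn:purity}
\sum_{|\ab|=|\bb|=j}|\Tr(XE_{\ab\bb})|^2=\sum_{k\le j}\binom{N-k}{N-j}\binom{m+N+k-1}{N-j}\|X^{(k)}\|^2.
\end{align}
For $y\ge0$, define a positive map on $\End(\F_{m,N})$ and its quadratic form by
\[
T_yX:=\sum_{|\ab|=|\bb|}y^{2|\ab|}\Tr(E_{\ab\bb}^\dagger X)\,E_{\ab\bb},\qquad F_X(y):=\langle X,T_yX\rangle .
\]
By \eqref{eqn:purity}, $T_y$ acts on $H_k$ as a scalar $\lambda_k(y)$, and
\begin{align}\label{eqn:chernoff}
\lambda_k(y)\|X^{(k)}\|^2\le F_X(y),\qquad\lambda_k(y)=\sum_{i=0}^{N-k}\binom{N-k}{i}\binom{m+N+k-1}{i}y^{2(N-i)}.
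\end{align}
For occupation states,
\begin{align}\label{eqn:t}
\big\langle\,|\xb\rangle\langle\xb|\,,\,T_y|\xb'\rangle\langle\xb'|\,\big\rangle=\prod_it(x_i,x_i'),\qquad t(x,x'):=\sum_a\binom xa\binom{x'}ay^{2a}.
\end{align}
We write $F_\xb(y)=\prod_it(x_i,x_i)$.

The form $F$ can also be described on two copies of the system. Let $g_y=\left(\begin{smallmatrix}1&y\\y&1\end{smallmatrix}\right)$ act on the copy index, and let $G_y$ be the compression of $\Gamma(g_y\otimes I_m)$ to $\F_{m,N}^{\otimes2}\subset\F_{2m,2N}$. The operator $\Gamma(g_y\otimes I_m)$ is the normally ordered exponential of $y\sum_i(\hat a_i^\dagger\otimes\hat a_i+\hat a_i\otimes\hat a_i^\dagger)$. Expanding it gives
\begin{align}\label{eqn:two}
G_y=\sum_{|\ab|=|\bb|}y^{2|\ab|}E_{\ab\bb}\otimes E_{\ab\bb}^\dagger,\qquad F_X(y)=\Tr[(X^\dagger\otimes X)G_y].
\end{align}

For a complex symmetric matrix $Z$, consider the formal series $\Phi_Z=\exp(\frac12\sum_{i,j} Z_{ij}\hat a_i^\dagger\hat a_j^\dagger)|0\rangle$. Its $2j$-photon component has squared norm
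\begin{align}\label{eqn:h}
h_j=h_j(Z)=[z^j]\det(I-zZ^\dagger Z)^{-1/2}.
\end{align}

\begin{lem}[Gaussian states]\label{lem:gauss}
Let $Z\ne0$ and $N=2J$, and let $\rho_Z$ be the normalized pure state given by the $N$-photon component of $\Phi_Z$. Then
\begin{align}\label{eqn:Xi}
F_{\rho_Z}(y)\le\Xi(y):=\sum_{j=-J}^J\frac{h_{J+j}h_{J-j}}{h_J^2}(1+y)^{2(J+j)}(1-y)^{2(J-j)}.
\end{align}
\end{lem}
\begin{proof}
By Takagi factorization and unitary invariance of $F$, we may take $Z$ diagonal and nonnegative. Let $\Phi$ be the $2N$-photon component of $\Phi_Z\otimes\Phi_Z$. Both $\Phi$ and $\Gamma(g_y\otimes I)$ have nonnegative entries, so \eqref{eqn:two} gives $h_J^2F_{\rho_Z}(y)\le\langle\Phi|\Gamma(g_y\otimes I)|\Phi\rangle$. The vector $\Phi$ is invariant under real rotations of the copy index. We may thus replace $g_y$ by $\diag(1+y,1-y)$, which gives \eqref{eqn:Xi}.
\end{proof}

It remains to choose $y$ in \eqref{eqn:chernoff}. Let
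\[
\B(a,i):=a\log a-i\log i-(a-i)\log(a-i).
\]
This function is jointly concave. For $0\le i\le a\le CM$, it differs from $\log\binom ai$ by $O(\log M)$, and it changes by $O(\log M)$ when its arguments move by $O(1)$. Part (ii) of the next lemma is used only in the appendix.

\begin{lem}[choice of $y$]\label{lem:select}
Let $cN\le m\le M$ and $0\le k\le N$. Each of the following holds for some $y$ with $y^2\ge c'k/N$, where $c'>0$ is a constant:
\begin{enumerate}[(i)]
\item $\omega_k\lambda_k(y)\ge M^{-C}\sum_l\omega_l\lambda_l(y)$;
\item $\lambda_k(y)\lambda_k(y^3)\dim H_k\ge M^{-C}\Tr(T_yT_{y^3})$.
\end{enumerate}
\end{lem}
\begin{proof}
For $k=0$ take $y=0$. For $k=N$ take $y$ large, using that $\lambda_l(y)/y^{2N}\to1$ and that $\omega_l$ is nondecreasing. Now let $0<k<N$. For real $l\in[0,N]$, define
\[
\Psi(l,y):=\max_{0\le i\le N-l}\big\{\B(m+l,l)+\B(N-l,i)+\B(m+N+l,i)+2(N-i)\log y\big\},
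\]
with $i$ real. This is concave in $l$. For integer $l$ and $|\log y|=O(\log M)$, it equals $\log(\omega_l\lambda_l(y))+O(\log M)$.

Put $a=N-k$ and $a'=m+N+k$. At $l=k$ the maximizer $i\in(0,a)$ solves $(a-i)(a'-i)=y^2i^2$, and
\[
\partial_l\Psi(k,y)=\log\Big(\frac{m+k}{k}\cdot\frac{a-i}{a}\cdot\frac{a'}{a'-i}\Big).
\]
This is continuous and increasing in $y$. It vanishes when $i=aa'm/((m+k)a'-ka)$, that is, at $y=y_k$ with
\[
y_k^2=\frac{k(m+k)(m+2k)^2}{(N-k)(m+N+k)m^2}\ge\frac kN\cdot\frac{m}{m+N}.
\]
By concavity, $k$ maximizes $\Psi(\cdot,y_k)$, which gives (i). The sum $\partial_l\Psi(k,y)+\partial_l\Psi(k,y^3)$ vanishes at some $y$ between $y_k$ and $y_k^{1/3}$. Since $\omega_l^2\le\dim H_l\le C\omega_l^2$, this gives (ii) in the same way.
\end{proof}

\section{Proof of Theorem~\ref{thm:res}}\label{sec:res}

\subsection{Reduction to estimating a likelihood ratio}
This subsection applies to all three theorems. The detectors commute with the total photon number $N$, whose law does not depend on $U$. For Gaussian inputs, $N/2$ is negative binomial and $s$ is bounded. A Chernoff bound gives $\bar N/2\le N\le2\bar N$ outside an event of probability $2e^{-c\bar N}\le1/A$. We first sample $N$ conditioned on this range, and fix it from now on. Let $\rho$ be the normalized $N$-photon input state, and put
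\[
\rho_U:=\Gamma(U)\rho\Gamma(U)^\dagger,\qquad\mu:=N/M\le2B,\qquad\tau:=\mu/(1+\mu).
\]

Let $q$ be the law of the reading $\ob$ of a uniformly random $N$-photon configuration. Let $\sigma=\sigma_\ob$ be the uniform mixture of the $N$-photon occupation states with reading $\ob$. Given $N$, the probability of $\ob$ is $q(\ob)L$, where
\begin{align}
L=L(U,\ob):=D_M\Tr(\sigma_\ob\rho_U),\qquad\E_UL=1.
\end{align}
An unadorned $\E$ averages over independent Haar random $U$ and $\ob\sim q$.

Let $n$ be the number of detectors which report $d$, and let $\Delta=N-|\ob|$ be the number of unresolved photons. Fix $0<\eta\le1/(8B)$, and for Theorem~\ref{thm:gbs} require also $\eta<3-2/\alpha$. Define the set of \emph{typical} readings by
\begin{align}\label{eqn:typ}
\typ:=\{\ob:\ |\Delta-N\tau^d|\le\eta N\tau^d,\ \ n\ge M\tau^d/2\}.
\end{align}

A uniform configuration of $j$ photons in $m$ modes has the law of $m$ independent geometric variables of mean $j/m$, conditioned on having sum $j$. The conditioning event has probability
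\begin{align}\label{eqn:geom}
\binom{m+j-1}{j}\frac{j^jm^m}{(m+j)^{m+j}}\ge(m+j+1)^{-2}.
\end{align}
For independent geometric $x_i$ of mean $\mu$, the sums $\sum_i(x_i-d)_+$ and $\sum_i\oneb_{x_i\ge d}$ have means $N\tau^d$ and $M\tau^d$. Also, the $p$th moment of $(x_i-d)_+$ is at most $C^pp!\,\mu\tau^d$. Bernstein's inequality gives
\begin{align}\label{eqn:atyp}
\E[L\oneb_{\typ^c}]=q(\typ^c)\le M^Ce^{-cN\tau^d}\le1/A.
\end{align}
The last step uses \eqref{eqn:birthday}, since $N\tau^d\ge cN^2/M$ in each theorem.

\begin{lem}[rejection sampling]\label{lem:reject}
Suppose that a real function $\tilde L(U,\ob)$ and the indicator of an event $\good$ can be evaluated at cost $\mathsf T\ge1$, and that
\begin{align}\label{eqn:three}
\E[L\oneb_{\good^c}]=O(1/A),\qquad\E[|L-\tilde L|\oneb_\good]=O(1/A),\qquad\E[L^2\oneb_\good]\le A^{C}.
\end{align}
Then the law $qL$ can be sampled with expected TVD error $O(1/A)$ at cost $A^{O(1)}\mathsf T$.
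\end{lem}
\begin{proof}
Let $\Lambda=A^{C+1}$, and let $\hat L$ be $\tilde L\oneb_\good$ clipped to $[0,\Lambda]$. On $\good$ we have $|L-\hat L|\le|L-\tilde L|+L^2/\Lambda$. Hence $\delta_U:=\sum_\ob q(\ob)|L-\hat L|$ has mean $O(1/A)$.

Draw $\ob\sim q$ and accept it with probability $\hat L/\Lambda$. After $\lceil2\Lambda\log A\rceil$ failures, output a fixed reading. If $\delta_U\le1/2$, then each trial succeeds with probability at least $1/(2\Lambda)$, and the accepted law is within TVD $\delta_U$ of $qL$. So the error is at most $2\delta_U+1/A$ for every $U$.
\end{proof}

\subsection{Damping by unresolved photons}
Two configurations with the same reading usually differ in a number of modes proportional to $\Delta$. Each such mode gives a strict gain in the Cauchy--Schwarz inequality for \eqref{eqn:t}.

\begin{lem}[damping]\label{lem:damp}
For $\ob\in\typ$ and $y\ge0$,
\begin{align}
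F_{\sigma}(y)\le M^Ce^{-c\Delta\min(1,y^2)}\,\E_{\xb}F_\xb(y),
\end{align}
where $\xb$ is uniform among the $N$-photon configurations with reading $\ob$.
\end{lem}
\begin{proof}
Let $\gamma(x,x')=t(x,x')/\sqrt{t(x,x)t(x',x')}\in[0,1]$. This is the cosine of the angle between the vectors $(\binom xay^a)_a$ and $(\binom{x'}ay^a)_a$, whose norms are at most $(1+y)^x$ and $(1+y)^{x'}$. For $x<x'$, their $2\times2$ minors on the coordinates $\{0,1\}$ and $\{x,x'\}$ are $(x'-x)y$ and $y^{x+x'}$. Lagrange's identity gives
\begin{align}\label{eqn:angle}
1-\gamma(x,x')^2\ge\frac{\max(y,y^{x+x'})^2}{(1+y)^{2(x+x')}}\ge4^{-(x+x')}\min(1,y^2).
\end{align}
Let $\xb'$ be an independent copy of $\xb$. By \eqref{eqn:t}, the arithmetic-geometric mean inequality and symmetry,
\[
F_\sigma=\E_{\xb,\xb'}\Big[\sqrt{F_\xb F_{\xb'}}\prod_i\gamma(x_i,x_i')\Big]\le\E_\xb\Big[F_\xb\;\E_{\xb'}\prod_i\gamma(x_i,x_i')\Big].
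\]

Fix $\xb$. Since $\Delta\le Cn$ on $\typ$, at least half of the $n$ modes which report $d$ have $x_i\le d+2C$. On the $n$ modes, the numbers $x_i'-d$ form a uniform configuration of $\Delta$ photons. By \eqref{eqn:geom}, we may replace them by independent geometric variables of mean $\Delta/n$, at the cost of a factor $M^C$. Then $x_i'$ takes each of the values $d$ and $d+1$ with probability at least $c\Delta/n$, and one of these values differs from $x_i$. By \eqref{eqn:angle}, the inner expectation is at most $M^C(1-c\min(1,y^2)\Delta/n)^{n/2}$.
\end{proof}

We use square brackets for orders on all $M$ modes, and put $L^{[k]}=D_M\Tr(\sigma^{[k]}\rho_U)$.

\begin{prop}[decay of high orders]\label{prop:tail}
For Fock inputs, and for Gaussian inputs with $K=M$,
\begin{align}
\E\big[|L^{[k]}|^2\oneb_\typ\big]\le M^Ce^{-c\tau^dk},\qquad0\le k\le N.
\end{align}
In particular, $\E[L^2\oneb_\typ]\le M^C$.
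\end{prop}
\begin{proof}
Let $F_*(y)$ be the average of $F_\xb(y)$ over all $N$-photon configurations. Taking the trace of $T_y$ on diagonal operators gives $D_MF_*(y)=\sum_l\omega_l\lambda_l(y)$. We claim that
\begin{align}\label{eqn:input}
F_\rho(y)\le(N+1)F_*(y).
\end{align}
For Fock inputs this holds because $F_\rho(y)=(1+y^2)^N$ and $t(x,x)\ge(1+y^2)^x$. For Gaussian inputs, use the generating function of the Legendre polynomials in the form
\[
\sum_xz^xt(x,x)=\big(1-z(1+y)^2\big)^{-1/2}\big(1-z(1-y)^2\big)^{-1/2}
\]
(see also \cite[(2.13)--(2.14)]{sewig}). The coefficient of $z^N$ in its $M$th power shows that $D_MF_*(y)=h_J^2\,\Xi(y)$, with $\Xi$ as in \eqref{eqn:Xi} for $Z=I_M$. The sequence $h_j=\binom{M/2+j-1}{j}$ is log-concave, so $D_M=h_J^2\,\Xi(0)\le(N+1)h_J^2$. Now Lemma~\ref{lem:gauss} gives \eqref{eqn:input}.

Choose $y$ by Lemma~\ref{lem:select}(i). Averaging Lemma~\ref{lem:damp} over $\ob\sim q$ gives $\E[F_\sigma(y)\oneb_\typ]\le M^Ce^{-c\tau^dk}F_*(y)$. By \eqref{eqn:schur} and \eqref{eqn:chernoff},
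\[
\E\big[|L^{[k]}|^2\oneb_\typ\big]\le\frac{D_M^2F_\rho(y)\,\E[F_\sigma(y)\oneb_\typ]}{(\omega_k\lambda_k(y))^2}\le M^C\,\frac{F_\rho(y)}{F_*(y)}\cdot\frac{\E[F_\sigma(y)\oneb_\typ]}{F_*(y)}\le M^Ce^{-c\tau^dk}.\qedhere
\]
\end{proof}

\subsection{Evaluating low orders}\label{subsec:eval}
On $m$ modes, the truncation $\sum_{k\le r}\sigma^{(k)}$ is the orthogonal projection of $\sigma$ onto the span of $\{E_{\ab\ab}:|\ab|=r\}$. Each of the inner products $\Tr(E_{\ab\ab}E_{\bb\bb})$ and $\Tr(\sigma E_{\ab\ab})$ is a coefficient of a product of $m$ explicit power series in one variable. Solving the normal equations therefore expresses the truncation in this basis, at a cost polynomial in $M$ and $\binom{m+r}r$.

Let $X=I+\diag(\mathbf t)$, so that $\Gamma(X)=\sum_\ab\mathbf t^\ab E_{\ab\ab}$. The overlap formula for Gaussian states gives
\begin{align}\label{eqn:eval}
h_J\Tr(E_{\ab\ab}\rho_Z)=[z^J\mathbf t^\ab]\det(I-zZ^\dagger XZX)^{-1/2}=[z^J\mathbf t^\ab]\exp\sum_{p=1}^J\frac{z^p}{2p}\Tr(Z^\dagger XZX)^p.
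\end{align}
This can be computed modulo $z^{J+1}$ and all $t_i^{a_i+1}$, in an algebra of dimension at most $(J+1)2^r$. The cost is polynomial in $M$ and $2^r$.

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Here $\tau\ge c$. Take $\good=\{\ob\in\typ\}$ and $\tilde L=\sum_{k\le r}L^{[k]}$, with $r=\lceil C\log A\rceil\le N$. For large enough $C$, the three conditions \eqref{eqn:three} follow from \eqref{eqn:atyp} and Proposition~\ref{prop:tail}. To evaluate $\tilde L$, use \eqref{eqn:eval} with $Z=UU^T$ for Gaussian inputs. For Fock inputs, use $\Tr(E_{\ab\ab}\rho_U)=\sum_T|\Per U_{\ab,T}|^2/\ab!$, where $T$ runs over the sets of $r$ occupied inputs. Both cost $M^{O(r)}$, and Lemma~\ref{lem:reject} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:gbs} for \texorpdfstring{$K=M$}{K=M}}\label{sec:gbs}

From now on $d=1$. Fix a typical click set $S$, so that $n=|S|=N-\Delta\ge cN$. We regard $\sigma$ as a state on the $n$ clicked modes, and round brackets denote orders on these modes. The first two subsections apply to every $K$ in Theorem~\ref{thm:gbs}.

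\subsection{Expansion inside the clicked modes}
Let $N=2J$ and $Z=(UI_KU^T)_{S,S}$. Put $h_j=h_j(Z)$ and $h_j^K=h_j(I_K)=\binom{K/2+j-1}{j}$. Given $2j$ photons, the probability that all of them exit in $S$ is $h_j/h_j^K$. The Haar average of any $2j$-photon state is maximally mixed, so
\begin{align}\label{eqn:hbar}
\bar h_j:=\E_Uh_j=h_j^K\,\frac{D_{n,2j}}{D_{M,2j}}.
\end{align}
Consequently
\begin{align}
L=\sum_{k=0}^NL^{(k)},\qquad L^{(k)}:=w\,D_n\Tr(\sigma^{(k)}\rho_Z),\qquad w:=h_J/\bar h_J=L^{(0)}.
\end{align}
For an independent Haar random $V\in\U(n)$, the matrices $Z$ and $VZV^T$ have the same law. Let $\Sigma$ denote the singular values of $Z$. By \eqref{eqn:schur}, the $L^{(k)}$ are orthogonal given $\Sigma$, and
\begin{align}\label{eqn:V}
\E_U[L\mid\Sigma]=w,\qquad\E_U\big[|L^{(k)}|^2\mid\Sigma\big]=w^2\V_k,\qquad\V_k:=\frac{D_n^2\|\sigma^{(k)}\|^2\|\rho_Z^{(k)}\|^2}{\dim H_k}.
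\end{align}

\begin{lem}[detector estimate]\label{lem:detector}
Let $cN\le n\le N$, and let $\sigma$ be the uniform mixture of the $N$-photon configurations which occupy all $n$ modes. For $1\le k\le N/16$,
\begin{align}
\frac{D_n\|\sigma^{(k)}\|^2}{\dim H_k}\le\Big(\frac{Ck}{N}\Big)^{3k/2},\qquad\lambda_k(y)\ge\Big(\frac{y^2}8\Big)^kD_n.
\end{align}
\end{lem}
\begin{proof}
Write $(x)_j$ and $x^{\underline j}$ for rising and falling factorials. Let $j=\lceil\sqrt{kN}\rceil$, so that $k\le j\le N/2$. For $x\ge1$ we have $\binom xa\le\binom{x-1+a}{a}$. Hence, for $|\ab|=j$,
\[
\Tr(\sigma E_{\ab\ab})\le\frac{[z^{N-n}](1-z)^{-n-j}}{[z^{N-n}](1-z)^{-n}}=\frac{(N)_j}{(n)_j}.
\]
These numbers sum to $\binom Nj$, so the left side of \eqref{eqn:purity} for $X=\sigma$ is at most $\binom Nj(N)_j/(n)_j$. On the right side we use
\[
\binom{N-k}{N-j}=\binom Nj\frac{j^{\underline k}}{N^{\underline k}}\ge\binom Nj\Big(\frac{j}{eN}\Big)^k,\qquad\binom{n+N+k-1}{N-j}\ge\binom{n+N-1}{N-j}=D_n\frac{N^{\underline j}}{(n)_j}.
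\]
This gives
\[
D_n\|\sigma^{(k)}\|^2\le\Big(\frac{eN}j\Big)^k\frac{(N)_j}{N^{\underline j}}\le\Big(\frac{eN}j\Big)^ke^{2j^2/N}\le\Big(\frac{CN}k\Big)^{k/2}.
\]
The first claim follows from $\dim H_k\ge((n-1)/k)^{2k}$. For the second, the term $i=N-k$ in \eqref{eqn:chernoff} equals $y^{2k}D_n(n+N)_kN^{\underline k}/(n)_{2k}\ge(y^2/8)^kD_n$.
\end{proof}

\subsection{Control of the singular values}
By Lemma~\ref{lem:gauss}, it remains to bound $h_{J+j}h_{J-j}/h_J^2$. This ratio decays slowly when many photons of $\rho_Z$ condense into one mode. Define
\begin{align}\label{eqn:event}
\event:=\{h_j/\bar h_j\le A^2w\ \text{ for all }0\le j\le2J\}.
\end{align}
This event depends only on $\Sigma$, and it can be tested in polynomial time. On its complement, $w\le A^{-2}\sum_jh_j/\bar h_j$. Therefore
\begin{align}\label{eqn:bad}
\E_U[L\oneb_{\event^c}]=\E_U[w\oneb_{\event^c}]\le(2J+1)A^{-2}=O(1/A).
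\end{align}

Replace the binomial coefficients in \eqref{eqn:hbar} by $e^\B$ and differentiate in $j$. For $|j|\le J$ this gives
\begin{align}\label{eqn:stirling}
\log\frac{\bar h_{J+j}}{\bar h_J}=J\int_0^{j/J}\phi(u)\,du+O(\log M),
\end{align}
where, with $v=1+u$,
\begin{align}\label{eqn:phi}
\phi(u):=\log\frac{K+Nv}{Nv}+2\log\frac{n+Nv}{M+Nv}.
\end{align}

The next lemma improves on the bound supplied directly by $\event$, which is the case $\theta=1$.

\begin{lem}[no condensation]\label{lem:condense}
Fix $0<\theta\le1$. On $\event$, for $0\le j\le J$,
\begin{align}
\log\frac{h_{J+j}h_{J-j}}{h_J^2}\le C_\theta\log A-J\int_0^{j/J}[\phi(-u)-\phi(\theta u)]\,du.
\end{align}
\end{lem}
\begin{proof}
We first show that $(h_j)$ is log-concave up to polynomial factors. Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $Z^\dagger Z$, padded with zeros. Put
\[
\tilde h_j=[z^j]\prod_{i\text{ odd}}(1-z\xi_i)^{-1}.
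\]
This is a convolution of geometric sequences, so it is log-concave. Raising each $\xi_{2i}$ to $\xi_{2i-1}$ in \eqref{eqn:h} shows that $h_j\le\tilde h_j$. Lowering each $\xi_{2i}$ to $\xi_{2i+1}$, and using $[z^l](1-z)^{-1/2}\ge1/(2l+1)$, shows that $h_j\ge\tilde h_j/(2j+1)$.

Let $j\ge1$ and $j'=\lceil\theta j\rceil$. By log-concavity, \eqref{eqn:event} and \eqref{eqn:stirling},
\[
\log\frac{h_{J+j}}{h_J}\le\frac j{j'}\log\frac{h_{J+j'}}{h_J}+C_\theta\log M\le J\int_0^{j/J}\phi(uj'/j)\,du+C_\theta\log A.
\]
Since $|\phi'|\le C$ on $[0,1]$, replacing $j'/j$ by $\theta$ changes the right side by $O(1)$. Finally, \eqref{eqn:event} and \eqref{eqn:stirling} give $\log(h_{J-j}/h_J)\le-J\int_0^{j/J}\phi(-u)\,du+C\log A$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{The sampler}\label{subsec:sampler}
Let $K=M$ and $\nu=n/N$. By \eqref{eqn:typ}, $1-\nu\le(1+\eta)\tau$ and $\mu\nu\ge(1-\eta\mu)\tau$. Thus $1-\nu\le2\mu\nu$, and
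\begin{align}\label{eqn:phiprime}
\phi'(u)=\frac2{\nu+v}-\frac1v-\frac\mu{1+\mu v}=\frac{\nu u+v(1-\nu-2\mu\nu)}{v(\nu+v)(1+\mu v)}\le\begin{cases}cu,&-1<u\le0,\\u,&0\le u\le1.\end{cases}
\end{align}
For a small constant $\theta$, it follows that $\phi(-u)-\phi(\theta u)\ge cu^2$. Lemma~\ref{lem:condense} then gives, on $\event$,
\begin{align}\label{eqn:cubic}
\frac{h_{J+j}h_{J-j}}{h_J^2}\le A^Ce^{-c|j|^3/N^2}.
\end{align}
For $0\le y\le1$ we deduce
\begin{align}\label{eqn:Xibound}
\Xi(y)\le A^C\sum_{|j|\le J}e^{4jy-c|j|^3/N^2}\le A^Ce^{CNy^{3/2}}.
\end{align}
Combine \eqref{eqn:V}, \eqref{eqn:chernoff}, Lemma~\ref{lem:gauss} and Lemma~\ref{lem:detector}, and take $y=(k/N)^{2/3}$. On $\event$, for $1\le k\le N/16$,
\begin{align}\label{eqn:fast}
\V_k\le\Big(\frac{Ck}N\Big)^{3k/2}\Big(\frac8{y^2}\Big)^k\Xi(y)\le A^C\Big(\frac{C_1k}{N}\Big)^{k/6},
\end{align}
for a constant $C_1\ge1$. The gain at order $k$ is thus a fixed power of the number of terms of that order. This is what makes the cost polynomial.

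\begin{proof}[Proof of Theorem~\ref{thm:gbs}(a)]
Put $R=\lfloor N/(32C_1)\rfloor$ and $W(k)=k\log(N/(C_1k))$. On $[1,2R]$, the function $W$ is increasing and $W(k)\ge k$. Let $r$ be the least positive integer with $W(r)\ge C_2\log A$, where $C_2$ is a large constant. By \eqref{eqn:birthday}, $r\le R$. Minimality gives $W(r)\le C_2\log A+\log N$, and so
\[
2^r\binom{N+r}{r}\le(4eN/r)^r\le e^{CW(r)}\le A^C.
\]
Take $\good=\{\ob\in\typ\}\cap\event$ and $\tilde L=\sum_{k\le r}L^{(k)}$. By Section~\ref{subsec:eval}, both can be evaluated at cost $A^C$.

The first and third conditions in \eqref{eqn:three} follow from \eqref{eqn:atyp}, \eqref{eqn:bad} and Proposition~\ref{prop:tail}. For the second, we split the omitted orders at $R$. The Cauchy--Schwarz inequality given $\Sigma$, together with \eqref{eqn:fast}, gives for large $C_2$
\begin{align}\label{eqn:middle}
\E_U\Big[\Big|\sum_{r<k\le R}L^{(k)}\Big|\oneb_\event\Big]\le\E_U\Big[w\,\oneb_\event\Big(\sum_{r<k\le R}\V_k\Big)^{1/2}\Big]\le1/A.
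\end{align}

For the remaining orders, let the unitary group of the clicked modes act on $L^2(\U(M))$ by left translation. Then $\sum_{k>R}L^{(k)}$ is the orthogonal projection of $L$ onto the isotypic components of highest weight $(k,0,\ldots,0,-k)$ with $k>R$. For $l\le R$, the function $L^{[l]}$ is a matrix coefficient of a representation whose weights have all entries in $[-l,l]$. The projection therefore annihilates it. By Proposition~\ref{prop:tail} and \eqref{eqn:birthday},
\begin{align}\label{eqn:high}
\E\Big[\Big|\sum_{k>R}L^{(k)}\Big|^2\oneb_\typ\Big]\le\sum_{l>R}\E\big[|L^{[l]}|^2\oneb_\typ\big]\le M^Ce^{-cN^2/M}\le A^{-2}.
\end{align}
This verifies \eqref{eqn:three}, and Lemma~\ref{lem:reject} gives the sampler.
\end{proof}

\section{Proof of Theorem~\ref{thm:fock}}\label{sec:fock}

We follow Section~\ref{sec:gbs}, but expand on both sides of the interferometer. Fix a typical $S$. Let $Z$ be the $n\times N$ block of $U$ from the occupied inputs to $S$, and let $\mathcal A(X)=\Gamma(Z)X\Gamma(Z)^\dagger$. Regard $\rho=|1,\ldots,1\rangle\langle1,\ldots,1|$ as a state on $N$ modes, and mark objects on these modes by a prime. Lemma~\ref{lem:detector} applies to $\rho$, with $n=N$. We have
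\[
L=\sum_{k,l}L^{(k,l)},\qquad L^{(k,l)}:=D_M\Tr[\sigma^{(k)}\mathcal A(\rho^{(l)})].
\]

In this section put $J=N$ and
\[
h_j:=\Tr_{\F_{N,j}}\Gamma(Z^\dagger Z)=[z^j]\det(I-zZ^\dagger Z)^{-1},\qquad\bar h_j=\E_Uh_j=\frac{D_{n,j}D_{N,j}}{D_{M,j}}.
\]
Define $w=h_J/\bar h_J$, $\Xi$ and $\event$ as before. Then $L^{(0,0)}=w=\E_U[L\mid\Sigma]$, so \eqref{eqn:bad} holds. The sequence $(h_j)$ is now exactly log-concave, and \eqref{eqn:stirling} holds with
\[
\phi(u)=\log\frac{(n+Nv)(1+v)}{v(M+Nv)},\qquad\phi'(u)=\frac1{\nu+v}+\frac1{1+v}-\frac1v-\frac\mu{1+\mu v}.
\]
Since $\nu\le1$, this derivative is at most the one in \eqref{eqn:phiprime}. Hence Lemma~\ref{lem:condense}, \eqref{eqn:cubic} and \eqref{eqn:Xibound} hold with the same proofs.

The law of $Z$ is invariant under unitary multiplication on either side. Let $\Pi_k$ denote the projection onto $H_k$. By Schur orthogonality on both sides, the $L^{(k,l)}$ are orthogonal given $\Sigma$, with conditional second moments $w^2\V_{k,l}$, where
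\[
\V_{k,l}=\frac{D_n^2\|\sigma^{(k)}\|^2}{\dim H_k}\cdot\frac{D_N^2\|\rho^{(l)}\|^2}{\dim H_l'}\cdot\frac{\|\Pi_k\mathcal A\Pi_l'\|^2}{h_J^2}.
\]
To bound the last factor, we may take $Z$ rectangular diagonal and nonnegative. By \eqref{eqn:two},
\begin{align*}
\lambda_k(y)\lambda_l'(y)\|\Pi_k\mathcal A\Pi'_l\|^2\le\Tr(T_y\mathcal AT_y'\mathcal A^*)&=\Tr\big[G_y\,\Gamma(Z)^{\otimes2}\,G_y'\,\Gamma(Z^\dagger)^{\otimes2}\big]\\
&\le\Tr_{\F_{2n,2N}}\Gamma(g_y^2\otimes ZZ^\dagger)=h_J^2\,\Xi(y).
\end{align*}
The second inequality removes the compressions, which is allowed because all entries are nonnegative. Now apply Lemma~\ref{lem:detector} on both sides. At order $0$ its two bounds hold with the powers read as $1$. Taking $y=((k+l)/N)^{2/3}$, we obtain on $\event$
\begin{align}\label{eqn:fast2}
\V_{k,l}\le A^C\Big(\frac{C_1(k+l)}N\Big)^{(k+l)/6},\qquad1\le k+l\le N/16.
\end{align}

Choose $R$, $r$ and $\good$ as in Section~\ref{subsec:sampler}, and let $\tilde L=\sum_{k,l\le r}L^{(k,l)}$. The omitted terms with $k,l\le R$ have $r<k+l\le2R$, so \eqref{eqn:fast2} bounds their sum as in \eqref{eqn:middle}. The terms with $\max(k,l)>R$ are bounded as in \eqref{eqn:high}, using both left and right translations. The other two conditions in \eqref{eqn:three} hold as before.

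Finally, $\tilde L$ is evaluated at cost $A^C$ as in Section~\ref{subsec:eval}. With $X'=I+\diag(\mathbf t')$, the replacement for \eqref{eqn:eval} is
\[
\Tr[E_{\ab\ab}\mathcal A(E'_{\bb\bb})]=[z^N\mathbf t^\ab(\mathbf t')^\bb]\det(I-zZ^\dagger XZX')^{-1}.
\]
Lemma~\ref{lem:reject} completes the proof. \qed

\appendix

\section{Proof of Theorem~\ref{thm:gbs} for \texorpdfstring{$K<M$}{K<M}}\label{sec:partial}

We return to the notation of Section~\ref{sec:gbs} and assume (b) or (c). The condition $K=M$ was used only for \eqref{eqn:cubic} and Proposition~\ref{prop:tail}. We replace them by the following statement.

\begin{prop}\label{prop:partial}
In cases (b) and (c), the following hold for every typical $S$.
\begin{enumerate}[(i)]
\item On $\event$, the bound \eqref{eqn:cubic} holds, and hence so does \eqref{eqn:fast}.
\item On $\event$, $\V_k\le A^Ce^{-cN^2/M}$ for all $k>R$.
\item $\E_Uw^2\le M^C$.
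\end{enumerate}
\end{prop}

Given the proposition, define $r$, $\tilde L$ and $\good$ as in Section~\ref{subsec:sampler}. By (i), (ii) and \eqref{eqn:birthday}, the estimate \eqref{eqn:middle} holds with the sum extended over all $k>r$. Also $\sum_k\V_k\le A^C$ on $\event$, so (iii) gives $\E[L^2\oneb_\good]\le A^C$. Together with \eqref{eqn:atyp} and \eqref{eqn:bad}, this verifies \eqref{eqn:three} and proves the theorem.

\subsection{Proof of Proposition~\ref{prop:partial}(i)}
Let $\kappa=N/K$, so that $1-\nu\le2\mu\le2\kappa$. We may assume that $\kappa$ is smaller than any given constant. In case (b) this follows from the choice of $b$, and in case (c) from $\kappa\le CN^{-1/2}$. Differentiating \eqref{eqn:phi} gives $\phi'=\phi_0'+\beta$, where
\[
\phi_0(u):=\log\frac{(2+u)^2}{4(1+u)},\qquad\beta(u):=\frac{2(1-\nu)}{(\nu+v)(1+v)}+\frac\kappa{1+\kappa v}-\frac{2\mu}{1+\mu v}.
\]
On $[-1,1]$ we have $|\beta|,|\beta'|,|\beta''|\le C\kappa$. In case (b),
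\[
\beta(0)\le\mu\Big(\frac{1+\eta}2+\frac1\alpha-2\Big)+C\mu^2\le0,
\]
and this is where $\alpha>2/3$ is used. In both cases, therefore, $\beta(0)\le CN^{-1/2}$.

Define
\[
\mathcal I(u):=(1+u)\log(1+u)+(1-u)\log(1-u),\qquad\Theta(u):=\tfrac12\mathcal I(u)-2\mathcal I(u/2).
\]
The function $\Theta$ is even and vanishes at $0$, and
\begin{align}\label{eqn:Theta}
2\Theta'(u)=\phi_0(-u)-\phi_0(u),\qquad\Theta''(u)=\frac1{1-u^2}-\frac1{1-u^2/4}\ge\frac{3u^2}4.
\end{align}
Since $\phi_0'(u)\ge u/6$ on $[0,1]$, we get
\[
\phi(-u)-\phi(u/2)\ge2\Theta'(u)+\frac{u^2}{16}-C\kappa u^2-CN^{-1/2}u .
\]
Apply Lemma~\ref{lem:condense} with $\theta=1/2$. The last term is absorbed using $N^{1/2}u^2\le\zeta Nu^3+\zeta^{-2}$ with a small constant $\zeta$. On $\event$, we obtain
\begin{align}\label{eqn:sharp}
\frac{h_{J+j}h_{J-j}}{h_J^2}\le A^Ce^{-N\Theta(u)-cN|u|^3},\qquad u=j/J.
\end{align}
As $\Theta\ge0$, this implies \eqref{eqn:cubic}. \qed

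\subsection{Proof of Proposition~\ref{prop:partial}(ii)}
We use $(\mathrm{GL}_2,\mathrm{GL}_m)$ duality \cite{howe}:
\[
\F_{2m,2N}=\bigoplus_{\ell=0}^N\big({\det}^{N-\ell}\otimes\mathrm{Sym}^{2\ell}\C^2\big)\otimes\mathcal W_\ell,
\]
where $\mathcal W_\ell$ is the irreducible representation of $\U(m)$ with Young diagram $(N+\ell,N-\ell)$. Taking $N$ photons in each copy gives $\F_{m,N}^{\otimes2}=\bigoplus_\ell\mathcal W_\ell$. It also shows that $G_y$ acts on $\mathcal W_\ell$ as the scalar $\psi_\ell(y)=(1-y^2)^{N-\ell}t(\ell,\ell)$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eqn:psi}
|\psi_\ell(y)|\ge\frac{e^{Nf_y(\ell/N)}}{N+1},\qquad f_y(u):=(1+u)\log(1+y)+(1-u)\log|1-y|,
\end{align}
with the convention $0\log0=0$. The Weyl dimension formula gives
\begin{align}\label{eqn:pi}
\pi_m(\ell):=\frac{\dim\mathcal W_\ell}{D_m^2}=\frac{(2\ell+1)(m-1)}{(N+\ell+1)(m+N-\ell-1)}\cdot\frac{D_{m,N+\ell}D_{m,N-\ell}}{D_m^2}.
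\end{align}
Thus $\log\pi_m(\ell)=(m+N)\mathcal I(\frac\ell{m+N})-N\mathcal I(\frac\ell N)+O(\log M)$. The first term is nonincreasing in $m$. Since $n\le N$, we get
\[
\pi_n(\ell)\ge M^{-C}e^{-N\Theta(u)-N\mathcal I(u)/2},\qquad u=\ell/N.
\]

Let $k>R$, and choose $y$ by Lemma~\ref{lem:select}(ii) with $m=n$. Then $y\ge y_0$ for a constant $y_0>0$. By \eqref{eqn:V}, \eqref{eqn:chernoff} and Lemma~\ref{lem:gauss},
\begin{align}\label{eqn:ratio}
\V_k\le M^C\,\frac{F_\sigma(y)\,\Xi(y^3)}{D_n^{-2}\Tr(T_yT_{y^3})}.
\end{align}
We estimate the three factors in turn. Put $u_*=2y/(1+y^2)$, so that $1\pm u_*=(1\pm y)^2/(1+y^2)$. The reason for pairing $y$ with $y^3$ is the second of the identities
\begin{align}\label{eqn:identities}
f_y(u_*)-\tfrac12\mathcal I(u_*)=\log(1+y^2),\qquad\Theta'(u_*)=\log\frac{(1+y)(1-y+y^2)}{|1-y|(1+y+y^2)}=\log\frac{1+y^3}{|1-y^3|}.
\end{align}
It shows that $u_*$ maximizes the concave function $f_{y^3}-\Theta$ on $[-1,1]$. This is also true for $y=1$, when the function equals $-\infty$ away from $u_*=1$. Call the maximum $Q(y)$.

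By \eqref{eqn:two}, the denominator of \eqref{eqn:ratio} equals
\[
D_n^{-2}\Tr(G_yG_{y^3})=\sum_\ell\pi_n(\ell)\psi_\ell(y)\psi_\ell(y^3).
\]
All terms are nonnegative, because $1-y^2$ and $1-y^6$ have the same sign. Keep the term $\ell=\lceil Nu_*\rceil$. Since $f_y$ and $f_{y^3}$ are nondecreasing, \eqref{eqn:psi} and \eqref{eqn:identities} give
\begin{align}\label{eqn:den}
D_n^{-2}\Tr(T_yT_{y^3})\ge M^{-C}(1+y^2)^Ne^{NQ(y)}.
\end{align}

For $x\ge1$ we have
\[
t(x,x)=\frac1{2\pi}\int_0^{2\pi}|1+ye^{i\vartheta}|^{2x}\,d\vartheta\le(1+y^2)(1+y)^{2(x-1)}=(1+y^2)^x(1+u_*)^{x-1}.
\]
Lemma~\ref{lem:damp} therefore gives, for a constant $c_1>0$,
\begin{align}\label{eqn:num}
F_\sigma(y)\le M^C(1+y^2)^Ne^{\Delta(u_*-c_1\min(1,y^2))}.
\end{align}

Finally, \eqref{eqn:sharp} gives
\begin{align}\label{eqn:Xisharp}
\Xi(y^3)\le A^C\exp\Big(N\max_{|u|\le1}\big[f_{y^3}(u)-\Theta(u)-c|u|^3\big]\Big)\le A^Ce^{NQ(y)}.
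\end{align}
Fix a constant $y_1\ge1$ such that $u_*\le c_1/2$ for $y\ge y_1$. For such $y$, the bounds \eqref{eqn:ratio} and \eqref{eqn:den}--\eqref{eqn:Xisharp} give $\V_k\le A^Ce^{-c_1\Delta/2}$.

For $y_0\le y\le y_1$, there is a constant $0<u_0\le1/4$ with $u_*\ge2u_0$. In the maximum in \eqref{eqn:Xisharp}, points $u\ge u_0$ lose $cu_0^3$ from the cubic term. At points $u\le u_0$, the function $f_{y^3}-\Theta$ lies below $Q(y)$ by at least $\int_{u_0}^{2u_0}(\Theta'(2u_0)-\Theta'(u))\,du>0$. Hence $\Xi(y^3)\le A^Ce^{NQ(y)-c_2N}$ for a constant $c_2>0$. It follows that
\[
\V_k\le A^Ce^{\Delta-c_2N}\le A^Ce^{-\Delta},
\]
because $\Delta/N\le2\kappa$ is small. In both ranges of $y$, the claim follows from $\Delta\ge cN^2/M$. \qed

\subsection{Proof of Proposition~\ref{prop:partial}(iii)}
Let $p_\ell$ be the weight of $\rho\otimes\rho$ on $\mathcal W_\ell\subset\F_{M,N}^{\otimes2}$. The quantity $wD_n/D_M$ is the probability that all $N$ photons exit in $S$. Averaging $\rho_U^{\otimes2}$ by Schur's lemma gives
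\begin{align}\label{eqn:w2}
\E_Uw^2=\sum_\ell p_\ell\,\frac{\pi_n(\ell)}{\pi_M(\ell)}.
\end{align}
The swap of the two copies acts on $\mathcal W_\ell$ by $(-1)^{N-\ell}$. Since $\rho$ is pure, only even $\ell=2j$ contribute.

For $0\le y<1$ all $\psi_\ell(y)$ are positive, so $p_\ell\psi_\ell(y)\le F_\rho(y)$. Apply Lemma~\ref{lem:gauss} with $Z=I_K$. By log-concavity of $(h^K_j)$, we can choose $y\in[0,1)$ so that the $j$th term of \eqref{eqn:Xi} is the largest. With \eqref{eqn:psi}, this gives
\[
p_{2j}\le(N+1)^2\,\frac{h^K_{J+j}h^K_{J-j}}{(h^K_J)^2}.
\]
Inserting this and \eqref{eqn:pi} into \eqref{eqn:w2}, and then using \eqref{eqn:hbar} and \eqref{eqn:stirling}, we get
\[
\E_Uw^2\le M^C\max_j\frac{\bar h_{J+j}\bar h_{J-j}}{\bar h_J^2}\le M^C\max_{0\le x\le1}\exp\Big(-J\int_0^x[\phi(-u)-\phi(u)]\,du\Big).
\]
By \eqref{eqn:Theta} and the bounds on $\beta(0)$ and $\beta''$,
\[
\phi(-u)-\phi(u)=2\Theta'(u)-\int_{-u}^u\beta\ge\frac{u^3}2-CN^{-1/2}u-C\kappa u^3.
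\]
The exponent is therefore at most $CN^{1/2}x^2-cNx^4$, which is bounded by a constant. \qed

\end{document}
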